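# The Price of a Tractable Score under Weak Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction from weak labels needs a score that is easy to minimize over the labels consistent with partial feedback and whose level sets are small. We show that these two requirements conflict. We consider labels with independent coordinates, revealed at random, and scores built from a fixed family of cost functions on any graph, with any latent variables. For almost every label distribution, either the minimization is NP-hard for the family, or every weakly valid level set is exponentially larger than the optimal set. For binary labels the converse holds: every NP-hard family comes within a polynomial factor of the optimum. The only tractable exception there is linear equations on unbiased bits. When a small fraction of biased bits is revealed, the best tractable size lies between two fixed powers, both above one, of the optimal size. The matching and ranking scores of Cauchois, Gupta, Ali and Duchi need an unbounded power.

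## 1 Introduction

Suppose an annotator checks a few of the many tags that a model has assigned to an image. Cauchois, Gupta, Ali and Duchi [3] show how to calibrate a confidence set from such feedback. The feedback specifies a set $W$ of labels consistent with it, and the goal is *weak coverage*,
$$\mathbb P(C\cap W\neq\emptyset)\ge 1-\alpha. \tag{1}$$
Their method takes a score $s$, computes the *partial infimum* $\min_{y\in W}s(y)$ on each calibration example, and returns the level set $C=\{y:s(y)\le t\}$ at a quantile $t$ of these values.

Every score gives coverage, so the choice of score is a matter of efficiency. Cauchois et al. ask both that the partial infimum be efficiently computable and that the level sets be small. They obtain size guarantees when the label space can be enumerated, and fast algorithms for matchings and rankings, where it cannot. This leaves open whether a score on a large label space can do both.

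With full labels and independent coordinates there is no conflict. The negative log-likelihood is additive, and its level sets are size-optimal [13]. We show that weak labels change this, even when the distribution is known. Our lower bound covers every family of cost functions whose partial infima are tractable on all graphs. Examples include submodular (graph-cut) energies, Horn clauses, 2-SAT and linear equations.

For illustration, take $d$ independent biased bits of entropy $H$, with rarer symbol of probability $p_*$. Reveal each bit with probability $\rho\le1/2$. With $h$ the binary entropy function, we obtain the following limiting values of $d^{-1}\log|C|$.

| Confidence sets | Log-size per coordinate |
|---|---|
| Optimal, and attained by every NP-hard family | $\rho H$ |
| Every tractable family | at least $\rho(H+c)$, with $c=c(p_*)>0$ |
| One graph-cut score | at most $8\rho$ |
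| Additive, matching and ranking-consistent scores | at least $h(\rho p_*)$, of order $\rho\log(1/\rho)$ |

Section 2 sets up the problem, and Section 3 gives the dichotomy for general alphabets and its converse for bits. Section 4 gives the last two rows of the table. Longer proofs are in Appendix A.

### 1.1 Related Work

Weak coverage is due to Cauchois et al. [3] and is related to the expanded admission of Fisch et al. [5]. Gollapudi et al. [7] study compact structured conformal sets in a different model, where the sets are represented by subgraphs. We know of no earlier lower bound separating weakly valid level sets of tractable scores from optimal sets.

In our model a weakly valid set is a code for *erasure quantization*. Martinian and Yedidia [12] show that linear codes attain the optimal rate for unbiased bits, and that linear codes with bounded-degree parity checks cannot quantize successfully. That is the closest lower bound we know. Ours allows nonlinear sets, real costs and latent variables. Kashyap [8] proves a result of similar spirit for error correction: a class of linear codes with exact linear-programming decoding is not asymptotically good. Proposition 1 below is a standard finite-blocklength calculation [10].

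We use the classification of valued constraint satisfaction problems [2, 4, 9, 11, 14, 16] as a black box. The idea of applying a closure operation to independent samples appears in Gilmer's work on union-closed families [6] and, for cyclic operations, in Brown-Cohen and Raghavendra [1]. Our argument couples the samples through a shared partial label.

**Notation.** Logarithms are natural and $[d]=\{1,\dots,d\}$. The alphabet $D$ has $q\ge2$ symbols. The law $p$ on $D$ is not a point mass and has entropy $H$. An operation $g:D^m\to D$ acts on vectors coordinatewise, and $p^g$ is the law of $g(\xi_1,\dots,\xi_m)$ for independent $\xi_j\sim p$. It is *idempotent* if $g(a,\dots,a)=a$ for all $a$. It is *cyclic* if $m\ge2$ and it is invariant under cyclic shifts of its arguments. Asymptotic notation refers to $d\to\infty$ with $p,\rho,\alpha$ fixed.

## 2 Weak coverage with randomly revealed coordinates

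The label $Y\in D^d$ has independent coordinates with law $p$. Independently of $Y$, a mask $S\subset[d]$ contains each coordinate with probability $\rho\in(0,1)$. The weak label *of rate $\rho$* is
$$W=\{y\in D^d:y_S=Y_S\}.$$
We suppress features, as the bounds apply conditionally on them. A confidence set may be random, but it is independent of the test label and mask. It is *weakly valid* if it satisfies (1), where $\alpha\in(0,1)$.

### 2.1 The optimal size

Let $\mathrm{OPT}$ be the least expected size of a weakly valid set, and define
$$Z=\sum_{i\in S}\log\frac1{p(Y_i)}.$$
Then $\mathbb EZ=\rho Hd$ and $\operatorname{Var}Z=\sigma^2d$ for some $\sigma>0$. For every fixed $y$,
$$\mathbb E\big[e^{Z}\mathbf 1\{y\in W\}\mid S\big]\le1. \tag{2}$$

**Proposition 1.** *Let $\Phi$ be the standard normal distribution function, and set $t_d=\rho Hd+\sigma\sqrt d\,\Phi^{-1}(1-\alpha)$. Then $\log\mathrm{OPT}=t_d+O(\log d)$. The upper bound is attained by the range of a random Boolean circuit of polynomial size. For unbiased bits, it is attained by a random affine subspace of $\mathbb F_2^d$.*

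See Appendix A.1 for the proof.

### 2.2 Scores built from a language

A *language* $\Gamma$ is a finite set of cost functions $\varphi:D^k\to\mathbb Q\cup\{\infty\}$, of any arities. We assume it contains the *pins*, the unary functions equal to $0$ at one symbol and $\infty$ elsewhere. Pins are what a weak label adds to a score.

**Definition 1.** A *$\Gamma$-score* is a function
$$s(y)=\min_{u\in D^n}\ \sum_e\lambda_e\,\varphi_e\big((y,u)_{I_e}\big).$$
Here $\varphi_e\in\Gamma$, each $I_e$ is a tuple of variables, and $\lambda_e\ge0$, with the convention $0\cdot\infty=\infty$. The number of terms and the number $n$ of latent variables are unrestricted.

The *partial infimum problem* for $\Gamma$ is to compute $\min_{y\in W}s(y)$, given $W$ and a $\Gamma$-score with integer weights. It is the valued constraint satisfaction problem of $\Gamma$. We call $\Gamma$ *NP-hard* if this problem is NP-hard.

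A *fractional polymorphism* of $\Gamma$ is a distribution $\omega$ on operations $D^m\to D$ such that
$$\mathbb E_{g\sim\omega}\,\varphi\big(g(x^1,\dots,x^m)\big)\le\frac1m\sum_{j=1}^m\varphi(x^j) \tag{3}$$
for all $\varphi\in\Gamma$ and all $x^1,\dots,x^m$. The pins force every operation in the support of $\omega$ to be idempotent. Every $\Gamma$-score also satisfies (3): apply $g$ to the labels together with their minimizing latent variables, and sum over the terms.

On bits, write $\mathrm{maj}$ and $\oplus$ for ternary majority and parity. We use the following published results.

**Fact.**

1. [11, 9] *For each prime $m>q$, either $\Gamma$ is NP-hard or it has a fractional polymorphism supported on cyclic operations of arity $m$.*
2. [9, 2, 16] *If a cyclic operation lies in the support of some fractional polymorphism of $\Gamma$, then the partial infimum problem is solvable in polynomial time.*
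3. [4] *If $D=\{0,1\}$, either $\Gamma$ is NP-hard or it has one of six fractional polymorphisms: the point mass at $\wedge$, $\vee$, $\mathrm{maj}$ or $\oplus$, or the mixture $\frac12\wedge+\frac12\vee$, or the mixture $\frac23\mathrm{maj}+\frac13\oplus$.*
4. [14] *Suppose that, for each of $\wedge,\vee,\mathrm{maj},\oplus$, some relation in a family of Boolean relations is not closed under that operation. Then the family and the pins define every Boolean relation by conjunction and existential quantification.*

## 3 A dichotomy for confidence set size

### 3.1 Closed sets cannot be small

By (3), any $m$ elements of a level set can be combined into another element of that set. We first show that this property alone rules out near-optimal size.

**Definition 2.** Let $\mathcal G$ be a set of idempotent operations of a common arity $m\ge2$. A set $C\subset D^d$ is *$\mathcal G$-closed* if there is $B\subset[d]$ with $|B|\ge d/2$ such that the following holds. For all $y^1,\dots,y^m\in C$, there are $g\in\mathcal G$ and $z\in C$ with

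- $z_i=g(y^1_i,\dots,y^m_i)$ for every $i\in B$, and
- $z_i=y_i^1$ whenever $y^1_i=\dots=y^m_i$.

We take $B=[d]$ except in one case of Theorem 3.

**Theorem 1.** *Suppose $p^g\neq p$ for every $g\in\mathcal G$. There is $c=c(p,\mathcal G)>0$ such that, for all $d$ and $\rho$, with $\gamma=c\rho(1-\rho)^8$, every $\mathcal G$-closed set $C$ satisfies*
$$|C|>e^{(\rho H+\gamma)d}\qquad\text{or}\qquad\mathbb P(C\cap W\neq\emptyset)\le4q\,e^{-\gamma d}. \tag{4}$$

The proof is in Appendix A.2. Its idea is that a set of nearly optimal size cannot afford completions that betray which coordinates were hidden. We draw $m$ weak labels that share most of their revealed coordinates and complete each one inside $C$. Off the shared coordinates, the completions must look like independent samples from $p$. Combining them by $g$ preserves the shared coordinates and changes the symbol frequencies elsewhere to $p^g$. The result is a completion of the forbidden kind.

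As an example, let $D$ be totally ordered. Both $\min$ and $\max$ change $p$, so (4) holds for every level set of every submodular score.

### 3.2 All tractable languages

Call $p$ *regular* if, for some prime $m>q$, no idempotent cyclic operation $g$ of arity $m$ has $p^g=p$.

**Lemma 1.** *A rational law whose least common denominator has a prime factor larger than $q$ is regular. In every face of the probability simplex of positive dimension, the irregular laws form a closed set of Lebesgue measure zero.*

*Proof.* Write $p(a)=k_a/n$, where the $k_a$ have no common factor and a prime $m>q$ divides $n$. Let $g$ be idempotent and cyclic of arity $m$. As in the necklace proof of Fermat's theorem, the nonconstant tuples in $D^m$ fall into cyclic orbits of size $m$. Both $g(x)$ and $\prod_jk_{x_j}$ are constant on each orbit, so
$$n^mp^g(a)\equiv k_a^m\pmod m.$$
If $p^g=p$, the left side is $n^{m-1}k_a\equiv0$. Then $m$ divides every $k_a$, a contradiction.

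For the second claim, fix a prime $m>q$. Each equation $p^g=p$ is polynomial in $p$. It fails somewhere on each face, namely at a law with two atoms of masses $1/m$ and $1-1/m$. Its solutions in that face therefore form a closed null set. There are finitely many $g$ of arity $m$, and intersecting over $m$ proves the claim. ∎

Our main result follows.

**Theorem 2.** *Let $p$ be regular. There is $c>0$, depending only on $D$ and $p$, such that every language $\Gamma$ over $D$ has at least one of the following properties.*

1. *$\Gamma$ is NP-hard.*
2. *For all $d$ and $\rho$, every level set of every $\Gamma$-score satisfies (4) with $\gamma=c\rho(1-\rho)^8$.*

*Proof.* Let $m$ witness the regularity of $p$, and let $\mathcal G$ consist of all idempotent cyclic operations of arity $m$. If $\Gamma$ is not NP-hard, Fact 1 gives a fractional polymorphism supported on $\mathcal G$. If $s(y^j)\le t$ for all $j$, then (3) gives $g\in\mathcal G$ with $s(g(y^1,\dots,y^m))\le t$. Thus every level set is $\mathcal G$-closed, and Theorem 1 applies. ∎

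Because (4) holds for each level set separately, the score and threshold may depend arbitrarily on training and calibration data.

**Corollary 1.** *In the second case of Theorem 2, every weakly valid random level set $\widehat C$ of a $\Gamma$-score satisfies*
$$\mathbb P\big(|\widehat C|>e^{(\rho H+\gamma)d}\big)\ge1-\alpha-4qe^{-\gamma d},\qquad \frac{\mathbb E|\widehat C|}{\mathrm{OPT}}\ge e^{\gamma d-O(\sqrt d)}.$$

*Proof.* Condition on $\widehat C$ and apply (4), then use Proposition 1. ∎

Mixtures of tractable models do not help either. Consider the minimum of at most $e^{\gamma d/2}$ scores, each from a language that is not NP-hard. Its level sets are unions of their level sets. Each therefore has size above $e^{(\rho H+\gamma)d}$ or coverage at most $4qe^{-\gamma d/2}$.

### 3.3 Binary labels: a converse and the only exception

Say that $\Gamma$ *attains the optimum* if there are weakly valid random level sets of $\Gamma$-scores that have polynomially many terms and size at most $d^{O(1)}\,\mathrm{OPT}$.

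**Theorem 3.** *Let $D=\{0,1\}$, and assume $\mathrm P\ne\mathrm{NP}$.*

1. *If $\Gamma$ is NP-hard, it attains the optimum for every $p$, $\rho$ and $\alpha$.*
2. *If $\Gamma$ is not NP-hard, every level set of every $\Gamma$-score satisfies (4), with $c$ depending only on $p$. The only possible exception is that $p$ is uniform and every nonempty level set is an affine subspace of $\mathbb F_2^d$.*
3. *The exception occurs: the language of linear equations in at most three variables is tractable and attains the optimum for uniform $p$.*

See Appendix A.3 for the proof. For biased bits, then, **a language attains the optimum if and only if its partial infimum is NP-hard**, and otherwise it misses by an exponential factor.

## 4 What tractable scores can still gain

We now take $D=\{0,1\}$ and $p_*=\min\{p(0),p(1)\}$, and compare particular scores with the lower bound.

### 4.1 Additive, matching and ranking scores

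Cauchois et al. [3] use two classes of structured scores. Their matching scores are sums of edge costs. Their ranking scores are *ranking-consistent*: exchanging two items so that the more relevant one comes first never increases the score.

Both tasks contain our problem.

- **Matchings.** Split a bipartite graph with $2d$ nodes on each side into $2\times2$ blocks. The bit $Y_i$ selects one of the two matchings of block $i$, and the feedback is the partial matching on the blocks in $S$.
- **Rankings.** Split $2d$ items into pairs. The bit $Y_i$ is the relative order of pair $i$, and the feedback consists of the comparisons in $S$.

In both tasks the optimal size is $\mathrm{OPT}$. Every bit vector is realized by a matching or ranking, and every matching or ranking can be replaced by a bit vector that covers at least the same weak labels.

**Proposition 2.** *Let $\widehat C$ be a weakly valid random level set of an additive score on bits, a sum-of-edge-costs matching score, or a ranking-consistent score. Then*
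$$\log\mathbb E|\widehat C|\ge d\,h(\rho p_*)-O(\sqrt d).$$
*An additive score on bits attains this bound.*

*Proof.* Fix the score and its level set $C$. Each bit, block or pair has a preferred value, such that changing its other value to the preferred one does not increase the score and does not affect the other bits, blocks or pairs. For a label $y$, let $F(y)$ be the set of indices at which it takes the nonpreferred value. A block that is not matched internally does not belong to $F(y)$.

If $y\in C\cap W$, change all its hidden nonpreferred values. This gives $y'\in C$ with $F(y')=F(Y)\cap S$. The set $F(Y)\cap S$ has independent membership indicators, each with mean $\rho p_*$ or $\rho(1-p_*)$. Each indicator has entropy at least $h(\rho p_*)$, and the log-probability of the set has variance $O(d)$. For a large constant $K$, Chebyshev's inequality gives
$$\mathbb P(C\cap W\ne\emptyset)\le\frac{1-\alpha}2+|C|\,e^{-dh(\rho p_*)+K\sqrt d}.$$
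Averaging over $\widehat C$ proves the bound.

For attainment, let $s(y)$ count occurrences of the rarer symbol. The partial infimum is $\mathrm{Binomial}(d,\rho p_*)$, so a Hamming ball of radius $\rho p_*d+O(\sqrt d)$ is weakly valid. ∎

Strict concavity gives $h(\rho p_*)>\rho H$ for every $\rho$, including for unbiased bits. The ratio of the two exponents grows like $\log(1/\rho)$ as $\rho\to0$.

### 4.2 A graph-cut score

A simple submodular score removes this logarithm. It favors labels that change value at coarse dyadic positions. Let $\rho\le1/2$, let $L=\lceil\log_2(1/\rho)\rceil$, and let $2^{v(i)}$ be the largest power of two dividing $i$. Define
$$s(y)=\sum_{i=1}^{d-1}\lambda_i\mathbf 1\{y_i\neq y_{i+1}\},\qquad\lambda_i=(L-v(i))_+\log4 .$$
Its partial infimum takes linear time to compute.

**Proposition 3.** *The set $\{y:s(y)\le6\rho d\}$ has at most $2e^{8\rho d}$ elements, and its weak coverage tends to one.*

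*Proof.* At most $d2^{-j}$ indices have $v(i)\ge j$, so
$$\sum_ie^{-\lambda_i}\le\sum_{j=0}^Ld\,2^{-j}4^{j-L}\le2\rho d.$$
Hence $\sum_ye^{-s(y)}=2\prod_i(1+e^{-\lambda_i})\le2e^{2\rho d}$, which gives the size bound.

Complete a weak label by changing value only between consecutive revealed positions, at most once in each gap, and at its cheapest edge. A gap of length $n$ contains an edge index divisible by $2^{\lfloor\log_2n\rfloor}$. It therefore costs at most $(L-\lfloor\log_2n\rfloor)_+\log4$. On an infinite extension of the mask the gaps are independent and geometric, and
$$\mathbb E(L-\lfloor\log_2n\rfloor)_+=\sum_{j=1}^L\mathbb P(n<2^j)\le\rho\,2^{L+1}\le4.$$
There are $(1+o_P(1))\rho d$ gaps in $[d]$, and $4\log4<6$. The law of large numbers finishes the proof. ∎

Fix a nonuniform $p$. Uniformly over $\rho\le1/2$, the best size attainable by a tractable language thus lies between $\mathrm{OPT}^{1+c'}$ and $\mathrm{OPT}^{8/H+o(1)}$ for large $d$, where $c'=c'(p)>0$. In particular, the linear dependence of $\gamma$ on small $\rho$ in (4) cannot be improved.

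## 5 Discussion

The sizes given by the structured scores of [3] can be reduced from an unbounded power of the optimum to a bounded one. For biased bits, no tractable language brings that power down to one.

Our results concern families of cost functions whose partial infima are tractable on every graph. They are not lower bounds against all polynomial-time methods. They do not cover scores that are tractable only because of their graph, or procedures that calibrate with heuristic upper bounds on the partial infimum. We have also not determined the best constant in (4), or the exact set of exceptional laws on alphabets with more than two symbols.

## A Proofs of mathematical results

### A.1 Proof of Proposition 1

By the Berry–Esseen theorem, there is a constant $K$ such that for large $d$,
$$\mathbb P(Z\le t_d-K)\le1-\alpha-d^{-1/2},\qquad\mathbb P(Z\le t_d+K)\ge1-\alpha+d^{-1/2}.$$
Summing (2) over $y\in C$ gives
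$$\mathbb P(C\cap W\ne\emptyset)\le\mathbb P(Z\le t)+e^{-t}\,\mathbb E|C|.$$
Taking $t=t_d-K$ shows that $\mathrm{OPT}\ge d^{-1/2}e^{t_d-K}$.

For the upper bound, choose $\ell=O(\log d)$ and a map $\psi:\mathbb F_2^\ell\to D$ under which each symbol $a$ has at least $(1-1/d)p(a)2^\ell$ preimages. Choose an integer $k$ with $4de^{t_d+K}\le2^k<8de^{t_d+K}$. Let $G\in\mathbb F_2^{\ell d\times k}$ and $b\in\mathbb F_2^{\ell d}$ be uniform and independent. Set
$$C=\{\psi(Gu+b):u\in\mathbb F_2^k\},$$
where $\psi$ acts on blocks of length $\ell$.

The $2^k$ labels are pairwise independent. Given $W$, each belongs to $W$ with probability at least $(1-1/d)^de^{-Z}\ge e^{-Z}/4$. By Chebyshev's inequality, they all miss $W$ with probability at most $4e^Z2^{-k}$. This is at most $1/d$ when $Z\le t_d+K$, so $C$ is weakly valid.

Since $k=O(d)$, the map $u\mapsto\psi(Gu+b)$ has a circuit of polynomial size. For unbiased bits, take $\ell=1$ and let $\psi$ be the identity. ∎

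### A.2 Proof of Theorem 1

Call $y$ *$(a,\delta)$-balanced on $A\subset[d]$* if
$$\big|\,|\{i\in A:y_i=a\}|-p(a)|A|\,\big|\le\delta d .$$

Let $W'$ be a weak label of rate $r'\in[0,1)$, with mask $S'$. A *$\theta$-refinement* of $W'$ reveals each coordinate outside $S'$ independently with probability $\theta\in(0,1)$, giving it a fresh symbol from $p$. The result is a weak label $W$ of rate $r=r'+(1-r')\theta\ge\theta$. Write $S$ for its mask and $Y_S$ for its symbols.

**Lemma 2.** *There is $\kappa=\kappa(p)>0$ with the following property. Let $W$ be a $\theta$-refinement of $W'$, and let $A\subset[d]\setminus S'$ be a function of $W'$. Let $a\in D$ and $\delta\in(0,1]$. If a fixed set $C$ satisfies $\log|C|\le rHd+\delta^2\theta d/48$, then*
$$\mathbb P\big(\text{some }y\in C\cap W\text{ is not }(a,\delta)\text{-balanced on }A\big)\le5e^{-\kappa\delta^4\theta^2d/r}.$$

*Proof.* By Bernstein's inequality, a binomial variable with mean at most $\theta d$ differs from its mean by more than $\delta\theta d/2$ with probability at most
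$$\eta=2e^{-\delta^2\theta d/12}.$$
Let $X=|\{i\in A\cap S:Y_i=a\}|$. Given $W'$, it is $\mathrm{Binomial}(|A|,\theta p(a))$. Thus the event
$$E_1=\big\{\big|X-\theta p(a)|A|\big|\le\delta\theta d/2\big\}$$
fails with probability at most $\eta$.

Put $\tau=\delta^2\theta d/48$ and $M=\sum_bp(b)\log^2p(b)$. The lower-tail inequality for sums of independent nonnegative variables shows that
$$E_2=\{Z\ge rHd-\tau\}$$
fails with probability at most $e^{-\tau^2/(2rMd)}$.

Now fix $y$, and let $n_y=|\{i\in A:y_i=a\}|$. If $E_1$ holds and $y$ is not balanced, then the event
$$F_y=\{|X-\theta n_y|>\delta\theta d/2\}$$
occurs. On $\{y\in W\}$ the revealed symbols are those of $y$. On that event, $A$ and $n_y$ are therefore functions of $S'$ alone, and $X=|\{i\in A\cap S:y_i=a\}|$. Under the law of the masks, this count is $\mathrm{Binomial}(n_y,\theta)$ given $S'$. Conditioning on both masks and using (2), we obtain
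$$\mathbb E\big[e^Z\mathbf 1\{y\in W\}\mathbf 1_{F_y}\big]\le\eta .$$
A union bound now gives
$$\mathbb P\big(E_2,\ \exists y\in C\cap W:F_y\big)\le|C|\,e^{-rHd+\tau}\eta\le2e^{-\delta^2\theta d/24}.$$
Add the three failure probabilities. Since $\delta\le1$ and $\theta\le r$, we may take $\kappa=\min\{1/24,\,1/(4608M)\}$. ∎

**Parameters.** Let $\Delta=\min_{g\in\mathcal G}\max_a|p^g(a)-p(a)|$, which is positive because $\mathcal G$ is finite. Set
$$\delta=\frac{(1-\rho)\Delta}{8mq^m},\qquad\epsilon=\frac{\delta^2}{192(1+H)},\qquad\rho'=(1-\epsilon)\rho,\qquad\theta=\frac{\epsilon\rho}{1-\rho'}\ge\epsilon\rho .$$
We can choose $c=c(p,\mathcal G)>0$ so that $\gamma=c\rho(1-\rho)^8$ satisfies
$$\gamma\le\frac{\delta^2\epsilon\rho}{48},\qquad m\gamma\le\min\Big\{\kappa\delta^4\epsilon^2\rho,\ \frac{1-\rho}{16}\Big\}.$$
Let $C$ be $\mathcal G$-closed, with $B$ as in Definition 2, and suppose $\log|C|\le(\rho H+\gamma)d$. Write $\beta$ for its weak coverage.

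**The coupling.** Draw $W'$ at rate $\rho'$. Given $W'$, draw independent $\theta$-refinements $W^1,\dots,W^m$. Each has rate $\rho$. Let $V^j$ be the lexicographically first element of $C\cap W^j$, or a fixed vector if this set is empty. By Jensen's inequality,
$$\mathbb P(C\cap W^j\ne\emptyset\text{ for all }j)=\mathbb E\big[\mathbb P(C\cap W^1\neq\emptyset\mid W')^m\big]\ge\beta^m. \tag{5}$$
For $0\le j\le m$ and $x\in D^j$, define
$$A_x=\{i\in B\setminus S':(V^1_i,\dots,V^j_i)=x\},$$
so that $A_\emptyset=B\setminus S'$.

**Three likely events.**

(a) *We have $|A_\emptyset|\ge(1-\rho)d/4$.* The mean is at least $(1-\rho)d/2$. By Chernoff's bound, this event fails with probability at most $e^{-(1-\rho)d/16}\le e^{-m\gamma d}$.

(b) *Every $y\in C\cap W'$ is $(a,\delta)$-balanced on $B$, for every $a$.* Apply Lemma 2 to $W'$, viewed as a $\rho'$-refinement of the weak label of rate zero. The size hypothesis holds because
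$$\rho'H+\frac{\delta^2\rho'}{48}\ge\rho H-\epsilon\rho H+\frac{\delta^2\rho}{96}\ge\rho H+\frac{\delta^2\rho}{192}\ge\rho H+\gamma .$$
As $\rho'\ge\epsilon^2\rho$, the failure probability is at most $5qe^{-m\gamma d}$.

(c) *For all $j\in[m]$, $x\in D^{j-1}$ and $a\in D$, every $y\in C\cap W^j$ is $(a,\delta)$-balanced on $A_x$.* Generate the refinements from random seeds that are independent of each other and of $W'$. Conditionally on the first $j-1$ seeds, $A_x$ is a function of $W'$. Lemma 2 then applies with $r=\rho$, since $\gamma\le\delta^2\theta/48$. Each triple $(j,x,a)$ contributes failure probability at most $5e^{-m\gamma d}$, and there are at most $2q^m$ triples.

The total failure probability is at most $16q^me^{-m\gamma d}$.

**The contradiction.** Suppose (a)–(c) hold and every $C\cap W^j$ is nonempty. By (c) and induction on the length of $x$,
$$\Big|\,|A_x|-|A_\emptyset|\prod_{j=1}^mp(x_j)\Big|\le m\delta d\qquad\text{for all }x\in D^m. \tag{6}$$
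Apply Definition 2 to $V^1,\dots,V^m$ to obtain $g\in\mathcal G$ and $z\in C$. All the $V^j$ agree with $W'$ on $S'$, so $z$ does too. Hence $z$ and $V^1$ both belong to $C\cap W'$.

Choose $a$ with $|p^g(a)-p(a)|\ge\Delta$. The numbers of occurrences of $a$ in $z_B$ and in $V^1_B$ differ by
$$\sum_{x\in D^m}|A_x|\,\big(\mathbf 1\{g(x)=a\}-\mathbf 1\{x_1=a\}\big).$$
By (6) and (a), the absolute value of this sum is at least
$$|A_\emptyset|\Delta-mq^m\delta d\ \ge\ mq^m\delta d\ >\ 2\delta d .$$
By (b), it is at most $2\delta d$, a contradiction.

The event in (5) therefore implies that one of (a)–(c) fails. Thus $\beta^m\le16q^me^{-m\gamma d}$, and since $m\ge2$ we conclude that $\beta\le4qe^{-\gamma d}$. ∎

### A.3 Proof of Theorem 3

**Part 1.** Let $\Gamma$ be NP-hard, and let $f\in\{\wedge,\vee,\mathrm{maj},\oplus\}$ have arity $k$. Each of these operations is cyclic. By Fact 2 and $\mathrm P\ne\mathrm{NP}$, $f$ lies in the support of no fractional polymorphism of $\Gamma$. We construct a $\Gamma$-score $s_f$ whose set of minimizers is not closed under $f$. This duality argument is standard; see Thapper and Živný [15].

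Call an operation *admissible* if it preserves $\{\varphi<\infty\}$ for every $\varphi\in\Gamma$. If $f$ is not admissible, take $s_f=0\cdot\varphi$ for a function $\varphi$ witnessing this.

Otherwise, let $e=(\varphi,x^1,\dots,x^k)$ range over all tuples with $\varphi\in\Gamma$ and every $\varphi(x^j)$ finite. For an admissible $g$ of arity $k$, put
$$a_e(g)=\varphi(g(x^1,\dots,x^k))-\frac1k\sum_j\varphi(x^j).$$
Any nonnegative vector $\omega$ on the admissible operations with $\sum_g\omega(g)a_e(g)\le0$ for all $e$ has $\omega(f)=0$. Farkas' lemma gives rational $\lambda_e\ge0$ such that
$$\sum_e\lambda_ea_e(g)\ge\mathbf 1\{g=f\}\quad\text{for all admissible }g. \tag{7}$$
Regard an operation $g$ as an assignment to variables indexed by $D^k$. Then
$$s_f(g)=\sum_e\lambda_e\varphi(g(x^1,\dots,x^k))$$
is a $\Gamma$-score, finite exactly on the admissible operations. By (7), $s_f(g)$ is at least the average of $s_f$ over the $k$ coordinate projections, and strictly larger when $g=f$. So all the projections are minimizers and $f$ is not. Applying $f$ to the projections yields $f$, so the set of minimizers is not closed under $f$.

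By Fact 4, the four sets of minimizers and the pins define every Boolean relation. Write the set $C$ of Proposition 1 as the projection of a conjunction of polynomially many gate relations, each of arity at most three. Replace each gate relation by its definition, and each resulting constraint by the corresponding $s_f$ or pin. The sum of these terms equals the sum $t$ of their individual minima exactly when all the constraints hold, and otherwise it is larger. Minimizing over the auxiliary variables gives a $\Gamma$-score $s$ with polynomially many terms and $C=\{s\le t\}$.

**Part 2.** Let $C=\{s\le t\}$ be nonempty, with $t$ finite; the other cases are trivial or have $C=D^d$, which is $\{\wedge\}$-closed. We go through the six cases of Fact 3.

For $\wedge$, $\vee$ and their mixture, $C$ is $\{\wedge,\vee\}$-closed. Both operations change $p$, so Theorem 1 applies.

For $\mathrm{maj}$ and for $\frac23\mathrm{maj}+\frac13\oplus$, let $y^0$ be a global minimizer of $s$. Take $y,y'\in C$ and put $z=\mathrm{maj}(y,y',y^0)$. In the first case, (3) gives $s(z)\le t$ directly. In the second, it gives
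$$2s(z)+s\big(\oplus(y,y',y^0)\big)\le s(y)+s(y')+s(y^0).$$
The second term on the left is at least $s(y^0)$, so again $s(z)\le t$.

Now $z$ agrees with $y$ and $y'$ wherever they agree. It equals $y\wedge y'$ on $\{i:y^0_i=0\}$ and $y\vee y'$ on the complement. Taking $B$ to be the larger of these two sets shows that $C$ is $\{\wedge,\vee\}$-closed, and Theorem 1 applies.

For $\oplus$, the set $C$ is closed under ternary parity, so it is an affine subspace. We have $1-2p^{\oplus}(1)=(1-2p(1))^3$. Hence $p^\oplus\neq p$ unless $p$ is uniform, and Theorem 1 applies outside that case.

**Part 3.** With auxiliary variables, polynomially many linear equations in at most three variables define any affine subspace of $\mathbb F_2^d$. This includes the subspace of Proposition 1. Gaussian elimination computes the partial infimum. ∎
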